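\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}

\title{Auditing Differential Privacy Guarantees\\ with Small $\delta$ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the parameter $\delta$ of a differential privacy guarantee can be audited from $n$ one-dimensional scores when privacy violations are rare. Koskela and Mohammadi state the rate $\mathcal O(n^{-1/3})$ for a histogram estimate of the hockey-stick divergence between smooth densities. We give a rank-based estimate that is a valid lower confidence bound for every pair of distributions. If the set where the privacy loss exceeds $\veps$ consists of $k$ intervals and has probability at most $M$, its error at a fixed confidence level is at most a constant times
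\[
\min\Big\{M,\ \sqrt{\frac{e^{\veps}kM}{n}}\;\frac{\log(e/M)}{\sqrt{\log(ek/M)}}\Big\}.
\]
The estimate does not use $k$ or $M$. We prove a matching lower bound, including the logarithms, for all $n,k,M$ and all $\veps$ bounded away from zero. For the smooth densities of Koskela and Mohammadi, the same estimate converges at rate $(n\log n)^{-1/3}$ under a moment condition. We also show that their rate can fail when the tails are unrestricted.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dwork} bounds the effect of one record on the output of a randomized mechanism. The guarantee is proved for an ideal algorithm, and an audit checks an implementation. The auditor runs the mechanism $n$ times on each of two neighbouring datasets and reduces each output to a real score~\cite{nasr}. This gives samples from two distributions $P$ and $Q$. A lower bound for their hockey-stick divergence of order $e^\veps$ is then a lower bound for $\delta$.

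Consider an auditor who is told that $\delta=10^{-5}$ and who suspects a rare failure. The auditor does not know where on the score axis the failure shows, or in how many places. An error bound is useful here only if it shrinks with the probability of the failure. How many runs does such an audit need?

Koskela and Mohammadi~\cite{km} estimate the divergence by histograms and state the rate $\mathcal O(n^{-1/3})$ for densities with square-integrable derivatives. Later methods use kernel estimates~\cite{askin}, scan a class of rejection regions of finite VC dimension~\cite{shi}, or select regions on one sample and evaluate them on another~\cite{koskela}. On a known alphabet of size $k$, polynomial approximation gives the error $\sqrt{e^\veps k/(n\log n)}$ when $\log n\asymp\log k$~\cite{vv,jhw,liu}. This last bound does not improve when violations are rare.

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:difficulties} describes two limitations of fixed histograms. Section~\ref{sec:method} gives the estimate and the main theorem, which Section~\ref{sec:examples} applies to examples. Section~\ref{sec:relation} discusses the closest results, and Section~\ref{sec:lower} gives the lower bound. The longer proofs are in the Appendix.

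Our contributions are the following.
\begin{itemize}
\item We construct a lower confidence bound that needs no assumptions on $P$ and $Q$. It competes with every finite union of intervals, at a cost determined by the covering numbers of that set (Theorem~\ref{thm:main}).
\item We find the minimax error as a joint function of $n$, $\veps$, $k$ and $M$ (Corollary~\ref{cor:conf} and Theorem~\ref{thm:lower}). For small $\eta$ and for $\veps$ bounded away from zero, the number of runs needed for error $\eta M$ is of order
\[
\frac{e^\veps k}{\eta^2M}\cdot\frac{\log^2(e/M)}{\log(ek/M)} .
\]
\item We improve the rate of~\cite{km} to $(n\log n)^{-1/3}$ under a moment condition. For bounded scores, we improve it further to $\big(M\log^2(e/M)/(n\log n)\big)^{1/3}$ (Corollary~\ref{cor:smooth}).
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

For probability measures $P,Q$ and $\alpha\ge0$, put
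\[
\delta_\alpha(E)=P(E)-\alpha Q(E),\qquad H_\alpha=H_\alpha(P\|Q)=\sup_E\delta_\alpha(E).
\]
A mechanism is $(\veps,\delta)$-DP exactly when $H_{e^\veps}\le\delta$ for its output distributions on all neighbouring datasets. Post-processing cannot increase $H_\alpha$. The supremum is attained on the set where the privacy loss $\log(\mathrm dP/\mathrm dQ)$ exceeds $\log\alpha$. Since
\[
H_\alpha(P\|Q)=1-\alpha+\alpha H_{1/\alpha}(Q\|P)\qquad(\alpha>0),
\]
we assume $\alpha\ge1$ from now on. The letters $C,c$ denote positive constants, which are absolute unless we say otherwise.

\subsection{Poisson Counts and Fourier Transforms}

The first tool is the classical mixture representation of the noncentral chi-square distribution.

\begin{lem}\label{lem:gauss}
Let $N\sim\mathrm{Poi}(\theta^2)$ and, given $N$, let $Y^2\sim\mathrm{Gamma}(N+\frac12,1)$ with $Y\ge0$. Then $Y$ has the law of $|\theta+\zeta|$, where $\zeta\sim\mathcal N(0,\frac12)$.
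\end{lem}
\begin{proof}
Both $Y^2$ and $(\theta+\zeta)^2$ have Laplace transform $(1+s)^{-1/2}e^{-\theta^2s/(1+s)}$.
\end{proof}

We also use the Mecke formula~\cite[Ch.~4]{lp}. For a Poisson process $\xi$ of unit intensity, the expected sum of $F(x_1,\dots,x_q;\xi)$ over $q$-tuples of distinct points of $\xi$ equals $\int\E F(x_1,\dots,x_q;\xi\cup\{x_1,\dots,x_q\})\dd x$.

We write $\F f(\omega)=\int e^{\ii\omega x}f(x)\dd x$. The Cauchy--Schwarz inequality and Plancherel's theorem give, for integers $s\ge0$,
\begin{equation}\label{eq:sob}
\int_\R(1+|x|)^s|f(x)|\dd x\le C_s\sum_{q\le s+1}\|(\F f)^{(q)}\|_2 .
\end{equation}

\section{Difficulties in Auditing with Fixed Histograms}\label{sec:difficulties}

The convergence theorem of~\cite[Section~4.4]{km} uses bins of width $h\asymp n^{-1/3}$ on the whole line. Its proof bounds an $L^1(\R)$ norm by an $L^2(\R)$ norm, and the statement in fact needs a tail condition.

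To see this, let $P=Q$ have density proportional to $(1+x^2)^{-3/4}$, so that $H_1=0$. The histogram estimate of $H_1$ is at least the empirical $P$-mass of the bins that contain no point from $Q$. Its expectation is therefore at least $\sum_IP(I)(1-P(I))^n$. The bins beyond $Cn^{4/9}$ have $P(I)\le1/(2n)$, and their total mass is of order $n^{-2/9}$. The expected error is thus at least $cn^{-2/9}$.

The second difficulty concerns small $\delta$. With $k$ bins, the confidence bound of~\cite{km} subtracts at least $(1+e^\veps)\sqrt{k/n}$. Certifying a divergence of size $\delta$ then takes at least of order $e^{2\veps}k/\delta^2$ runs, however rare the violating event is.

\section{Multiscale Auditing of DP Guarantees}\label{sec:method}

\subsection{Problem Formulation}

We observe $n$ independent samples from each of two arbitrary Borel probability measures $P,Q$ on $\R$. Let $E$ be a finite union of disjoint intervals $E_s$. Single points and unbounded intervals are allowed. Let $l_s$ be the $P$-mass to the left of $E_s$, let $r_s=l_s+P(E_s)$, and put
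\[
E^*=\bigcup_s[l_s,r_s],\qquad Z=\bigcup_s\{l_s,r_s\}.
\]
For $X\subset[0,1]$, let $N_j(X)$ be the least number of closed intervals of length $2^{-j}$ that cover $X$. Define
\[
\psi_j(N)=\frac{N\log(e2^j/N)}{2^{j/2}\sqrt{j+1}},\qquad
\Gamma(E)=\inf_{m\ge0}\Big\{\psi_m(N_m(E^*))+\sum_{j\ge m}\psi_j(N_j(Z))\Big\},
\]
with $\psi_j(0)=0$. Each $\psi_j$ is increasing on $[0,2^j]$. For $k\ge1$ and $0<M\le1$, put
\[
\mathcal R_n(k,M)=\min\Big\{M,\ \sqrt{\frac{\alpha kM}{n}}\,\frac{\log(e/M)}{\sqrt{\log(ek/M)}}\Big\}.
\]
Let $\mathcal C_\alpha(k,M)$ be the class of pairs $(P,Q)$ for which $H_\alpha$ is attained on a union $E$ of at most $k$ intervals with $P(E)\le M$.

\subsection{Decomposing the Hockey-Stick Divergence into Layers}

If $n<16\alpha$, we output $0$. Otherwise let $T=2^J\ge2$ be the largest power of two not exceeding $n/(8\alpha)$. From $P$ we take $T-1$ points, called \emph{cuts}, and two samples $P_S,P_S'$ of size $\mathrm{Poi}(T)$. From $Q$ we take a sample $Q_S$ of size $\mathrm{Poi}(\alpha T)$. The three sizes are independent. If more than $n$ points are needed from either distribution, we output $0$.

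Each point $x$ receives an independent uniform mark $s\in[0,1]$, which is used to break ties. We describe the method in the coordinate
\[
U=T\big(P(-\infty,x)+sP\{x\}\big)\in[0,T].
\]
Under $P$ this coordinate is uniform. Almost surely, a point from $P$ compares with any other point in the same way before and after the transformation. The estimate uses only these comparisons, so the auditor does not need to know $U$.

Now $P_S$ and $P_S'$ are Poisson processes whose intensity $A$ is Lebesgue measure on $[0,T]$, and $Q_S$ is a Poisson process with some finite intensity $B$. Put $\nu=A-B$. By post-processing, $\nu(F)\le TH_\alpha$ for all Borel sets $F$.

\paragraph{Partitions.}
Let $w_j=T2^{-j}$. For $j\le J$, let $\Pi_j$ be the partition of $[0,T]$ into $2^j$ cells by every $w_j$-th cut. The cells of $\Pi_J$ are called \emph{leaves}.

Finer partitions cannot be observed, but we will estimate averages over them. Take an independent \emph{virtual} Poisson process of unit intensity on $[0,T]\times(0,\infty)$, whose point $(u,\lambda)$ cuts at position $u$ at time $\lambda$. For $j\ge J$, let $\Pi_j$ be the refinement of $\Pi_J$ at time $\lambda_j=1/w_j-1$. We regard all cells as closed. Almost surely, their common endpoints have no $B$-mass.

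\paragraph{Gains.}
For $l<u\le r$ put
\[
\theta=\big(\sqrt{A[l,u]},\ \sqrt{A(u,r]},\ \sqrt{B[l,u]},\ \sqrt{B(u,r]}\big).
\]
For $x\in\R^4$ put $a(x)=x_1^2+x_2^2$ and
\begin{align*}
g^{\rm c}(x)&=[x_1^2-x_3^2]_+,\\
g^{\rm s}(x)&=[x_1^2-x_3^2]_++[x_2^2-x_4^2]_+-[x_1^2+x_2^2-x_3^2-x_4^2]_+ .
\end{align*}
Both functions lie between $0$ and $a$. If $u=r$, then $g^{\rm c}(\theta)=[\nu[l,r]]_+$. Splitting $[l,r]$ at $u$ increases the sum of $[\nu(I)]_+$ over the cells by $g^{\rm s}(\theta)$.

\paragraph{Layers.}
Each level $j\ge0$ has a \emph{cell layer}, with $g=g^{\rm c}$ and $u=r$, and a \emph{split layer}, with $g=g^{\rm s}$. A layer consists of a measure $\mm$ and two functions $G,W$ on $\R^4$.
\begin{itemize}
\item The \emph{discrete} layers are the cell layers with $j\le J$ and the split layers with $j<J$. Here $\mm$ counts the cells $[l,r]$ of $\Pi_j$. In a split layer, $u$ is the point at which $\Pi_{j+1}$ splits the cell. We set
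\[
G=g,\qquad W=\sqrt{w_j}+\sqrt a .
\]
\item The other layers are \emph{continuous}. For a leaf $I=[l_I,r_I]$, let
\[
\mathfrak n_{I,\lambda}=(\delta_{l_I}+\lambda\dd l)(\delta_{r_I}+\lambda\dd r)\quad\text{on } l_I\le l<r\le r_I,
\]
where $\delta_x$ is the point mass at $x$. In a cell layer, $\lambda=\lambda_j$ and $\mm=\sum_I\mathfrak n_{I,\lambda}$. In a split layer, $\mm=\sum_I\mathfrak n_{I,\lambda}\dd u\dd\lambda$ on $l<u<r$ and $\lambda_j<\lambda\le\lambda_{j+1}$. We set
\[
G=e^{-\lambda a}g,\qquad W=\lambda^{-1/2}(1+\sqrt{\lambda a})^{-12}.
\]
\end{itemize}
For closed $X\subset[0,1]$, let $V(X)$ and $\Omega(X)$ be the $\mm$-integrals of $G(\theta)$ and $W(\theta)$ over the indices for which $[l,r]$ meets the dilated set $TX$. We omit $X$ when $X=[0,1]$. When we need to name the layer, we write $V_j^{\rm c}$ or $V_j^{\rm s}$.

\begin{lem}\label{lem:tel}
Almost surely, for every $m\ge0$,
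\[
V_m^{\rm c}+\sum_{j\ge m}V_j^{\rm s}\le TH_\alpha
\qquad\text{and}\qquad
V_m^{\rm c}(E^*)+\sum_{j\ge m}V_j^{\rm s}(Z)\ge T\delta_\alpha(E).
\]
\end{lem}

\begin{lem}\label{lem:mass}
For both layers of level $j$,
\[
\Omega\le C\sqrt{T2^j},\qquad \E\,\Omega(X)\le CN_j(X)\sqrt{w_j},\qquad \E V(X)\le CN_j(X)w_j .
\]
\end{lem}

\subsection{One-Sided Estimates for a Single Layer}

By Lemma~\ref{lem:tel}, we need an estimate of each layer that stays below $V$ but is not far below $V(X)$, for an unknown set $X$. Suppose $X$ meets a fraction $2^{-i}$ of the cells. The upward bias in each of the other cells must then be smaller by the factor $2^{-i}$. We achieve this by soft thresholding followed by smoothing with a kernel that is both band-limited and concentrated.

Fix a layer of level $j$. For $i=0,\dots,j$, put
\[
d_i=2i+32,\qquad \sigma_i=\frac{d_i}{\sqrt{1+j/64}},\qquad b_i=\sigma_i2^{-i}\sqrt{T2^j},
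\]
and let $\phi_i=[G-t\sigma_iW]_+$. The absolute constant $t$ is fixed in Appendix~\ref{app:cand}. Call $i$ \emph{admissible} if $2\sigma_i^2\le w_j$. Only finitely many pairs $(j,i)$ are admissible.

Let $\rho_i$ be the probability density on $\R$ proportional to $(\sin v/v)^{d_i}$. Its Fourier transform is supported in $[-d_i,d_i]$. We can therefore define a kernel $D_i$ on $\R^4$ by
\[
\F D_i(\omega)=\prod_{q=1}^4\F\rho_i(\sigma_i\omega_q)\,e^{\omega_q^2/4}.
\]
Put $f_i=D_i*\phi_i$ if $i\le j/4$, and $f_i=\phi_i$ otherwise.

In a discrete layer let $\wh\mm=\mm$. In a continuous layer, obtain $\wh\mm$ from $\mm$ by replacing $\mathrm dl$, $\mathrm du$ and $\mathrm dr$ with the counting measure of $P_S'$. For each of the finitely many triples $(l,u,r)$ charged by $\wh\mm$, count the points of $P_S$ and of $Q_S$ in $[l,u]$ and in $(u,r]$. Applying Lemma~\ref{lem:gauss} to these four counts, with fresh randomness each time, gives a vector $Y\in\R^4$. Define
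\[
\wh V_i=\int f_i(Y)\dd\wh\mm .
\]

\begin{lem}\label{lem:cand}
For each admissible $i$ there is a random variable $\Delta_i\ge0$ such that, for all closed $X$,
\[
V(X)-C\sigma_i\Omega(X)-Cb_i-\Delta_i\ \le\ \wh V_i\ \le\ V+C_1b_i+\Delta_i ,
\]
where $C_1$ is an absolute constant, and
\[
\E\Delta_i^2\le C\min\big\{b_i^2\,2^{-j/4},\ b_i\sqrt T\,2^{-j/10}\big\}.
\]
\end{lem}

With an absolute constant $C_2$ fixed in Appendix~\ref{app:main}, the estimate of the layer and the final estimate are
\begin{align}
\wh V&=\max\Big\{0,\ \max_{i\text{ admissible}}\big(\wh V_i-(C_1+C_2)b_i\big)\Big\},\label{eq:layer}\\
\wh H&=\min\Big\{1,\ \frac1T\max_{m\ge0}\Big(\wh V_m^{\rm c}+\sum_{j\ge m}\wh V_j^{\rm s}\Big)\Big\}.\label{eq:est}
\end{align}

\subsection{Convergence Result for the Multiscale Estimate}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $n\ge1$, all $\alpha\ge1$ and all probability measures $P,Q$ on $\R$.
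\begin{enumerate}
\item[(a)] $\PP(\wh H>H_\alpha)\le1/8$ and $\E[\wh H-H_\alpha]_+\le C\sqrt{\alpha/n}$.
\item[(b)] For every finite union of intervals $E$,
\[
\E[\delta_\alpha(E)-\wh H]_+\le C\,\Gamma(E)\sqrt{\alpha/n}.
\]
\item[(c)] If $E$ is a union of at most $k$ intervals and $P(E)\le M\le1$, then
\[
\E[\delta_\alpha(E)-\wh H]_+\le C\,\mathcal R_n(k,M).
\]
\end{enumerate}
\end{thm}

Parts (a) and (b) give an oracle inequality in the loss used in~\cite{km}:
\begin{equation}\label{eq:oracle}
\E|\wh H-H_\alpha|\le\inf_E\Big\{H_\alpha-\delta_\alpha(E)+C\big(1+\Gamma(E)\big)\sqrt{\alpha/n}\Big\}.
\end{equation}
If $E$ is the union of the bins of a histogram on which $\delta_\alpha$ is positive, then $H_\alpha-\delta_\alpha(E)$ is the binning bias of that histogram. Thus $\wh H$ competes with all choices of bins at once.

\subsection{Confidence Bounds and Pseudocode}

Algorithm~\ref{alg:audit} raises the confidence level by taking a median.

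\begin{algorithm}[h!]
\caption{Multiscale lower confidence bound for $H_\alpha(P\|Q)$}\label{alg:audit}
\begin{algorithmic}
\STATE \textbf{Input:} $n$ samples from each of $P$ and $Q$, order $\alpha\ge1$, level $\beta\in(0,1)$.
\STATE Let $\ell$ be the least odd integer with $\ell\ge4\log(2/\beta)$. If $n<\ell$, return $0$.
\FOR{each of $\ell$ disjoint blocks of $\lfloor n/\ell\rfloor$ samples from $P$ and from $Q$}
\STATE Compute the layer estimates~\eqref{eq:layer} and the estimate~\eqref{eq:est} for this block.
\ENDFOR
\RETURN the median $\wh H_\beta$ of the $\ell$ estimates.
\end{algorithmic}
\end{algorithm}

\begin{cor}\label{cor:conf}
For all $P,Q$ we have $\PP(\wh H_\beta\le H_\alpha)\ge1-\beta$. If $(P,Q)\in\mathcal C_\alpha(k,M)$, then with probability at least $1-\beta$,
\[
H_\alpha-C\sqrt{\log(2/\beta)}\;\mathcal R_n(k,M)\le\wh H_\beta\le H_\alpha .
\]
\end{cor}
\begin{proof}
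Let $n\ge\ell$. By Theorem~\ref{thm:main} and Markov's inequality, a single block violates each of the two inequalities with probability at most $1/8$. Here we use $\mathcal R_{\lfloor n/\ell\rfloor}\le\sqrt{2\ell}\,\mathcal R_n$. By Hoeffding's inequality, the median violates each with probability at most $e^{-\ell/4}\le\beta/2$. If $n<\ell$, the claim follows from $H_\alpha\le M\le\sqrt n\,\mathcal R_n(k,M)$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example: Smooth Densities}

\begin{cor}\label{cor:smooth}
Let $P,Q$ have locally absolutely continuous densities $p,q$ with $p',q'\in L^2(\R)$, and let $n\ge2$.
\begin{enumerate}
\item[(i)] If $\int|x|^\varrho\dd P<\infty$ for some $\varrho>3/2$, then
\[
\E|\wh H-H_\alpha|\le C(n\log n)^{-1/3}.
\]
\item[(ii)] If $P$ has bounded support and $P\{p>\alpha q\}\le M\le1$, then with probability at least $3/4$,
\[
0\le H_\alpha-\wh H\le C\Big(\frac{M\log^2(e/M)}{n\log n}\Big)^{1/3}.
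\]
\end{enumerate}
Here $C$ depends only on $\alpha$, on $\|p'\|_2$ and $\|q'\|_2$, and on $\varrho$ and the moment in (i) or the length of the support in (ii).
\end{cor}

The estimate uses none of the quantities on which the bin width of~\cite{km} depends.

\subsection{Example: Gaussian, Subsampled Gaussian and Laplace Mechanisms}

The one-dimensional pairs associated with these mechanisms have monotone likelihood ratios, so $k=1$. By~\eqref{eq:oracle}, the expected error is $\mathcal O(\sqrt{e^\veps/n})$. If the privacy loss exceeds $\veps$ with probability $M$, Corollary~\ref{cor:conf} improves this, at a fixed confidence level, to $\mathcal O(\sqrt{e^\veps M\log(e/M)/n})$. For the heavy-tailed pair of Section~\ref{sec:difficulties}, taking $E=\emptyset$ in~\eqref{eq:oracle} gives $\mathcal O(n^{-1/2})$.

\section{Relation to Existing Work on Nonsmooth Functionals}\label{sec:relation}

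The closest minimax results are those of Jiao, Han and Weissman~\cite{jhw} and Liu and Oh~\cite{liu}. They assume a known finite alphabet, and their bounds are sums over all of its symbols. Our bound involves only the violating set, whose location is unknown.

For fixed $\alpha$, ratio-type VC inequalities~\cite{gk} lead to errors of order $\sqrt{kM\log(e/M)/n}$. The rate $\mathcal R_n$ is smaller by the factor $\sqrt{\log(e/M)/\log(ek/M)}$, and Theorem~\ref{thm:lower} shows that nothing more can be gained.

The rate in Corollary~\ref{cor:smooth}(i) has a known counterpart for the $L^1$ norm of a signal on $[0,1]$ in white noise~\cite{lns,hjm}. What is added here is the two-sample model on the whole line, validity without assumptions, and the gain in $M$ in part (ii).

Several ideas come from earlier work. Unbiased estimation of a band-limited or polynomial approximation, and lower bounds from moment-matched priors, go back to Lepski, Nemirovski and Spokoiny~\cite{lns} and Cai and Low~\cite{cl}. Sparse normal means were treated in~\cite{cct}. A squared logarithm of the same form as ours occurs in Wu and Yang's result on support size estimation~\cite{wy}, which also rests on polynomial extrapolation. The use of soft thresholding to obtain one-sided bounds follows Donoho~\cite{donoho}, and scale-dependent penalties follow D\"umbgen and Spokoiny~\cite{ds}. Diakonikolas, Kane and Nikishkin~\cite{dkn} use nested partitions and ranks to test whether $P=Q$, including at scales below the sample spacing.

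\section{Lower Bound for All Estimators}\label{sec:lower}

\begin{thm}\label{thm:lower}
For every $\alpha_0>1$ there is $c>0$ with the following property. For all $\alpha\ge\alpha_0$, all integers $n,k\ge1$, all $M\in(0,1]$ and every possibly randomized estimator $\widetilde H$ based on $n$ samples from each distribution,
\[
\sup_{(P,Q)\in\mathcal C_\alpha(k,M)}\PP\big(|\widetilde H-H_\alpha|\ge c\,\mathcal R_n(k,M)\big)\ge\frac1{20}.
\]
This remains true if the estimator is given $P$.
\end{thm}

Hence, for any fixed $\beta<1/20$, the minimax error over $\mathcal C_\alpha(k,M)$ at confidence $1-\beta$ is of order $\mathcal R_n(k,M)$. Algorithm~\ref{alg:audit} attains it for all $k$ and $M$, and it remains a valid lower bound outside these classes.

\section{Conclusions}

We have found the optimal accuracy of auditing $\delta$ from one-dimensional scores, in terms of the number of violating intervals and their probability. One estimate attains this accuracy without prior information, and it also improves the histogram rate for smooth densities.

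The results have limitations. The constants are large, and we do not claim a practical advantage at realistic sample sizes. The guarantees concern independent runs and one value of $\veps$ at a time. The lower bound requires $\veps$ to be bounded away from zero. We have not shown that $\Gamma(E)$ is sharp for every set $E$, or that the dependence on $\beta$ is optimal.

\begin{thebibliography}{99}\small
\bibitem{askin} \"O.~Askin, H.~Dette, M.~Dunsche, T.~Kutta, Y.~Lu, Y.~Wei and V.~Zikas. General-purpose $f$-DP estimation and auditing in a black-box setting. \emph{USENIX Security}, 2025.
\bibitem{cl} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{cct} O.~Collier, L.~Comminges and A.~B. Tsybakov. On estimation of nonsmooth functionals of sparse normal means. \emph{Bernoulli} 26, 2020.
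\bibitem{dkn} I.~Diakonikolas, D.~M. Kane and V.~Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. \emph{FOCS}, 2015.
\bibitem{donoho} D.~L. Donoho. De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory} 41, 1995.
\bibitem{ds} L.~D\"umbgen and V.~Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 2001.
\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{gk} E.~Gin\'e and V.~Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.} 34, 2006.
\bibitem{hjm} Y.~Han, J.~Jiao and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177, 2020.
\bibitem{jhw} J.~Jiao, Y.~Han and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64, 2018.
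\bibitem{koskela} A.~Koskela. $f$-differential privacy auditing without distributional assumptions. arXiv:2612.15603, 2026.
\bibitem{km} A.~Koskela and J.~Mohammadi. Auditing differential privacy guarantees using density estimation. arXiv:2406.04827, 2024.
\bibitem{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{liu} X.~Liu and S.~Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335, 2019.
\bibitem{nasr} M.~Nasr, J.~Hayes, T.~Steinke, B.~Balle, F.~Tram\`er, M.~Jagielski, N.~Carlini and A.~Terzis. Tight auditing of differentially private machine learning. \emph{USENIX Security}, 2023.
\bibitem{shi} K.~Shi, Q.~Wang and C.~Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774, 2026.
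\bibitem{vv} G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem{wy} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:tel}}\label{app:tel}

Lemmas~\ref{lem:tel}--\ref{lem:cand} are proved as if the supply of samples were unlimited. The event that it runs out is handled in Appendix~\ref{app:main}.

Condition on the cuts. By the Mecke formula, the cells present in a leaf $I$ at time $\lambda$ have intensity measure $e^{-\lambda(r-l)}\mathfrak n_{I,\lambda}$. Each cell is split at rate $\mathrm du\dd\lambda$. This gives the following description, which holds by definition in the discrete layers.
\begin{itemize}
\item $V_j^{\rm c}(X)$ is the conditional expectation of $\sum[\nu(I)]_+$ over the cells of $\Pi_j$ that meet $TX$.
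\item $V_j^{\rm s}(X)$ is the conditional expectation of the total gain from those splits between $\Pi_j$ and $\Pi_{j+1}$ whose cell meets $TX$.
\end{itemize}
Therefore
\[
V_m^{\rm c}+\sum_{m\le j<j'}V_j^{\rm s}=\E\Big[\sum_{I\in\Pi_{j'}}[\nu(I)]_+\Bigm|\text{cuts}\Big]\le TH_\alpha ,
\]
and the first inequality follows.

For the second, let $E^\circ=\bigcup_s(Tl_s,Tr_s)$. A point to the left of $E_s$ has $U\le Tl_s$, and a point to its right has $U\ge Tr_s$. So $U\in E^\circ$ implies $x\in E$. Since $A(E^\circ)=TP(E)$, we get $\nu(E^\circ)\ge T\delta_\alpha(E)$.

Start with the cells of $\Pi_m$ that meet $TE^*$, and afterwards split a cell only if it meets $TZ$. All ancestors of a cell meeting $TZ$ also meet $TZ$, and $Z\subset E^*$. So this procedure performs exactly the splits counted by the $V_j^{\rm s}(Z)$, $j\ge m$.

At a level $j'>\max\{m,J\}$, the resulting cells cover $E^\circ$. A cell $I$ that misses $TZ$ lies inside or outside $E^\circ$, so $\nu(I\cap E^\circ)\le[\nu(I)]_+$. The other cells belong to $\Pi_{j'}$ and satisfy $\nu(I\cap E^\circ)\le A(I)$. Their total length has conditional expectation at most $2|Z|/\lambda_{j'}$. Thus
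\[
\nu(E^\circ)\le V_m^{\rm c}(E^*)+\sum_{m\le j<j'}V_j^{\rm s}(Z)+2|Z|/\lambda_{j'},
\]
and we let $j'\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:mass}}

Write $w=w_j$. By subadditivity, it suffices to prove the last two bounds when $TX$ is an interval $K$ of length at most $w$. Let $\ell$ be the total length of the cells of $\Pi_j$ that meet $K$.

Suppose $j\le J$. These cells extend at most to the $w$-th cut on each side of $K$, or to the ends of $[0,T]$. Each of the two distances is stochastically at most the $w$-th order statistic of the cuts, whose mean is $w$. (For $w=T$ we take this statistic to be $T$.) So $\E\ell\le3w$. The number of these cells is at most $2$ plus $1/w$ times the number of cuts in $K$, and so has mean at most $3$.

If $j>J$, then $\E\ell\le w+2/\lambda_j\le5w$. For any subdivision of a cell, the sum of $[\nu(I)]_+$ lies between $0$ and the length of the cell. The description in Appendix~\ref{app:tel} therefore gives $\E V(X)\le\E\ell\le5w$ in every layer.

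In a discrete layer, the Cauchy--Schwarz inequality gives $\Omega\le2\sqrt{T2^j}$. Also $W\le2\sqrt w+a/\sqrt w$, so $\E\,\Omega(X)\le9\sqrt w$.

In a continuous layer, put $\chi(u)=(1+\lambda\operatorname{dist}(u,K))^{-2}$. If $[l,r]$ meets $K$, then
\[
W(\theta)\le\lambda^{-1/2}(1+\lambda(r-l))^{-6}
\le\lambda^{-1/2}(1+\lambda(u-l))^{-2}(1+\lambda(r-u))^{-2}\chi(u).
\]
Integration in $l$ gives a factor at most $2$, and so does integration in $r$ in a split layer. Hence the cell layer and the split layer satisfy, respectively,
\[
\Omega(X)\le2\lambda^{-1/2}\int_0^T\chi(u)\Big(\sum_I\delta_{r_I}(\mathrm du)+\lambda\dd u\Big),\qquad
\Omega(X)\le4\int_{\lambda_j}^{\lambda_{j+1}}\!\lambda^{-1/2}\int_0^T\chi(u)\dd u\dd\lambda .
\]
There are $T$ leaves, and $\int_{\lambda_j}^{\lambda_{j+1}}\lambda^{-1/2}\dd\lambda\le2/\sqrt w$. For $j>J$ we have $1/(2w)\le\lambda\le2/w$. The same bounds with $K=[0,T]$ thus give $\Omega\le CT/\sqrt w=C\sqrt{T2^j}$.

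For $K$ of length at most $w$ and $j>J$, we have $\int\chi\dd u\le5w$ and $\E\sum_I\delta_{r_I}\le\delta_T+\mathrm du$. So $\E\,\Omega(X)\le C\sqrt w$. In the split layer with $j=J$, only points $u$ in leaves that meet $K$ contribute. There $\Omega(X)\le8\ell$ and $w=1$, which completes the proof. \qed

\section{Proof of Lemma~\ref{lem:cand}}\label{app:cand}

We drop the index $i$ from $\sigma,b,\phi,f,D,d$ and $\Delta$. Note that
\[
(j+1)^{-1/2}\le\sigma\le C(j+1)^{1/2}.
\]

\paragraph{A pointwise inequality.}
Each term of $g$ has the form $[a'-b']_+$, where $a'\le a$ and $b'$ are sums of squares of distinct coordinates. Its gradient vanishes where $b'>a'$. Where $b'<a'$, it has norm $2\sqrt{a'+b'}\le2\sqrt{2a}$. So $|\nabla g|\le9\sqrt a$ almost everywhere. It follows that in every layer
\[
|\nabla G|\le C_0W,\qquad\text{where } C_0=\sup_{s\ge0}e^{-s^2}(9s+2s^3)(1+s)^{12}\ge9 .
\]
The function $\sqrt a$ is $1$-Lipschitz, and $\lambda\le2/w_j\le\sigma^{-2}$ by admissibility. Hence, in every layer,
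\[
W(x+\sigma v)\le(1+|v|)^{12}W(x)\qquad\text{for all }x,v\in\R^4 .
\]
Put
\[
\Lambda(v)=C_0(1+|v|)^{13},\qquad t=9^{13}C_0,\qquad \Xi(v)=2\Lambda(v)^2\mathbf 1\{|v|>8\}.
\]
For $y=x+\sigma v$ we get $|G(y)-G(x)|\le\sigma\Lambda W(y)$ and $W(y)\le\Lambda W(x)$. Thus
\[
G(x)-\sigma(\Lambda+t)W(y)\le\phi(y)\le G(x)+\sigma[\Lambda-t]_+W(y).
\]
Since $\Lambda\le t$ exactly when $|v|\le8$, this gives
\begin{equation}\label{eq:point}
G(x)-\sigma W(x)\big(2t^2+\Xi(v)\big)\le\phi(x+\sigma v)\le G(x)+\sigma W(x)\,\Xi(v).
\end{equation}

The functions $\phi$ and $D$ are even in each coordinate, and hence so is $f$. By Lemma~\ref{lem:gauss}, given the cuts and $P_S'$, we may therefore replace $f(Y)$ by $f(\theta+\zeta)$ with $\zeta\sim\mathcal N(0,\frac12I_4)$.

\paragraph{The case $i>j/4$.}
Here $\sigma^2\ge1024+16j$, so admissibility forces the layer to be discrete. Given the cuts, the cells have independent counts. On an enlarged probability space we may thus write $\wh V_i=\sum\phi(\theta+\zeta)$ with independent Gaussian vectors $\zeta$.

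Put $\Delta=\sigma\sum W(\theta)\,\Xi(\zeta/\sigma)$. The two claimed inequalities follow from~\eqref{eq:point}, where for the lower one we use $\phi\ge0$ on the cells that miss $TX$.

Since $\PP(|\zeta|>8\sigma)\le4e^{-32\sigma^2}$, the Cauchy--Schwarz inequality gives $\|\Xi(\zeta/\sigma)\|_2\le C4^{-j}$. By Minkowski's inequality and Lemma~\ref{lem:mass},
\[
\|\Delta\|_2\le C\sigma\sqrt{T2^j}\,4^{-j}\le Cb\,2^{-j}.
\]
As $b\le C\sqrt{(j+1)T2^j}$, both moment bounds follow.

\paragraph{The case $i\le j/4$: bias.}
Let $v$ have four independent coordinates with density $\rho_i$. We have $\int(\sin s/s)^d\dd s\ge c/\sqrt d$ and $d\ge32$, so
\[
\E\big[(1+|v_1|)^{26}\mathbf 1\{|v_1|>4\}\big]\le C\sqrt d\int_4^\infty s^{26-d}\dd s\le C2^{-i}.
\]
In particular $\E(1+|v_1|)^{26}\le C$. If $|v|>8$, some coordinate exceeds $4$ in absolute value. Hence $\E\,\Xi(v)\le C2^{-i}$.

Each factor of $\F D$ is supported in $|\omega_q|\le\sqrt{1+j/64}$. The first three derivatives of $\F\rho_i$ are bounded by moments of $v_1$. Applying~\eqref{eq:sob} to each factor gives
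\begin{equation}\label{eq:D}
\int(1+|x|)^2|D(x)|\dd x\le C(j+1)^Ce^{j/64}\le C2^{j/32}.
\end{equation}
By comparing Fourier transforms, the convolution of $D$ with the density of $\zeta$ is the density of $\sigma v$. Since $0\le\phi\le a$, Fubini's theorem gives $\E f(\theta+\zeta)=\E\phi(\theta+\sigma v)$. Together with the Mecke formula for $P_S'$, this yields
\[
\overline V:=\E[\wh V_i\mid\text{cuts}]=\int\E\phi(\theta+\sigma v)\dd\mm .
\]
By~\eqref{eq:point}, Lemma~\ref{lem:mass} and $\phi\ge0$,
\[
V(X)-C\sigma\Omega(X)\le\overline V\le V+C\sigma2^{-i}\Omega\le V+C_1b .
\]

\paragraph{The case $i\le j/4$: variance.}
Put $\Delta=|\wh V_i-\overline V|$. We claim that
\begin{equation}\label{eq:var}
\E\Delta^2\le CT2^{j/8}.
\end{equation}
Since $b\ge\sqrt{T/(j+1)}\,2^{j/4}$, this implies both moment bounds.

In a discrete layer, $|\nabla\phi|\le9\sqrt a+t\sigma\le CW$ and $W(y-x)\le(1+|x|)W(y)$. By~\eqref{eq:D}, $|\nabla f|\le C2^{j/32}W$. The Gaussian Poincar\'e inequality gives
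\[
\operatorname{Var}f(\theta+\zeta)\le\tfrac12\E|\nabla f(\theta+\zeta)|^2\le C2^{j/16}\big(w_j+a(\theta)\big).
\]
Summing over the $2^j$ conditionally independent cells proves~\eqref{eq:var}.

In a continuous layer, the contributions of the leaves are independent given the cuts. By~\eqref{eq:D} and $0\le\phi\le a$, we have $|f|\le C2^{j/32}(1+a)$. For a triple in the leaf $I$, given the cuts and $P_S'$, this gives $\|f(Y)\|_2\le C2^{j/32}(1+A(I))$.

Moreover, $1+\lambda_{j+1}=2/w_j\le\sigma^{-2}\le j+1$. So the $\wh\mm$-mass of the leaf is at most $(j+1)^3(1+|P_S'\cap I|)^3$. By Minkowski's inequality, the second moment of its contribution, given the cuts, is at most
\[
C2^{j/16}(j+1)^6(1+A(I))^8 .
\]
Each of the $T$ leaves satisfies $\PP(A(I)>y)=(1-y/T)_+^{T-1}\le e^{-y/2}$. Taking expectations and summing proves~\eqref{eq:var}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

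Since $m+1\le2^m$, we have
\[
P(E)\le N_m(E^*)2^{-m}\le\psi_m(N_m(E^*))
\]
for every $m$. Hence $\delta_\alpha(E)\le P(E)\le\Gamma(E)$, which settles (a) and (b) when $n<16\alpha$.

For $n\ge16\alpha$, the samples run out with probability at most $C/n$, by Chebyshev's inequality. The output is then $0$. This does not affect (a), and it adds at most $C\Gamma(E)/n$ to the bound in (b). We may therefore ignore this event. Note that $T>n/(16\alpha)$.

\paragraph{Part (a).}
Lemma~\ref{lem:cand} and $V\ge0$ give $\wh V-V\le\sum_i[\Delta_i-C_2b_i]_+$ in each layer. By Lemma~\ref{lem:tel},
\[
T(\wh H-H_\alpha)\le\sum_{\text{layers}}\ \sum_{i\text{ admissible}}[\Delta_i-C_2b_i]_+ .
\]
Level $j$ contributes at most $2(j+1)$ terms. Each is nonzero with probability at most $C2^{-j/4}/C_2^2$. We fix $C_2\ge1$ so large that these probabilities sum to at most $1/8$. Each term also has mean at most $\E\Delta_i^2/b_i\le C\sqrt T\,2^{-j/10}$. Summing gives $\E[\wh H-H_\alpha]_+\le C/\sqrt T$.

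\paragraph{Part (b).}
Fix a layer of level $j$ and a nonempty closed set $X$. Let $N=N_j(X)$ and $i=\lfloor\log_2(2^j/N)\rfloor$. Then $b_i\le2\sigma_iN\sqrt{w_j}$.

If $i$ is admissible, Lemmas~\ref{lem:mass} and~\ref{lem:cand} give $\E[V(X)-\wh V]_+\le C\sigma_iN\sqrt{w_j}$. If it is not, then $w_j<\sqrt{2w_j}\,\sigma_i$, and the same bound follows from $\wh V\ge0$ and $\E V(X)\le CNw_j$. Since $\sigma_i\le C\log(e2^j/N)/\sqrt{j+1}$, in both cases
\[
\E[V(X)-\wh V]_+\le C\sqrt T\,\psi_j(N_j(X)).
\]
By Lemma~\ref{lem:tel} and $\delta_\alpha(E)\le1$, for every $m$,
\[
T[\delta_\alpha(E)-\wh H]_+\le[V_m^{\rm c}(E^*)-\wh V_m^{\rm c}]_++\sum_{j\ge m}[V_j^{\rm s}(Z)-\wh V_j^{\rm s}]_+ .
\]
Taking expectations and the infimum over $m$ proves (b).

\paragraph{Part (c).}
The bound $M$ holds because $\wh H\ge0$. For the other bound take $m=\lceil\log_2(k/M)\rceil$. Then $N_m(E^*)\le M2^m+k\le3k$ and $N_j(Z)\le2k$. For $j\ge m$ we have $2^j\ge k$, so
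\[
\psi_j(\min\{3k,2^j\})\le\frac{3k\,2^{-j/2}\big(\log(e/M)+j-m+1\big)}{\sqrt{m+1}} .
\]
Summing over $j\ge m$ gives $\Gamma(E)\le C\sqrt{kM}\,\log(e/M)/\sqrt{\log(ek/M)}$, and we apply (b). \qed

\section{Proof of Corollary~\ref{cor:smooth}}

Let $f=p-\alpha q$. If $f$ vanishes somewhere in a bounded interval $I$, then $\int_I|f|\le|I|^{3/2}\|f'\|_{L^2(I)}$. So, for any family of such intervals with disjoint interiors,
\begin{equation}\label{eq:bias}
\sum_I\int_I|f|\le\|f'\|_2\Big(\sum_I|I|^3\Big)^{1/2}.
\end{equation}

\paragraph{Part (i).}
Fix $\varsigma\in(3/2,\varrho)$ and an integer $k\ge2$. Take bins with edges
\[
\pm\big((1+s/k)^{1/\varsigma}-1\big),\qquad s=0,1,\dots,
\]
stopping once the $P$-mass outside them is at most $1/k$. The $s$-th width is at most $k^{-1}(1+s/k)^{1/\varsigma-1}$. Since $\varsigma>3/2$, this gives $\sum|I|^3\le Ck^{-2}$.

Let $E$ be the union of the bins on which $\delta_\alpha$ is positive. A bin contributes to $H_\alpha-\delta_\alpha(E)$ only if $f$ changes sign in it. So~\eqref{eq:bias} gives $H_\alpha-\delta_\alpha(E)\le C/k$.

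For $x\ge1$, at most $Ckx^\varsigma$ edges lie in $[-x,x]$. The distribution function of $P$ maps the others to within $Cx^{-\varrho}$ of $0$ or $1$. Hence $N_j(Z)\le C(kx^\varsigma+2^jx^{-\varrho})$. For $2^j\ge k$, the choice $x=(2^j/k)^{1/(\varrho+\varsigma)}$ gives
\[
N_j(Z)\le Ck(2^j/k)^\vartheta,\qquad \vartheta=\frac{\varsigma}{\varrho+\varsigma}<\frac12 .
\]
Taking $m=0$ in the definition of $\Gamma$, we obtain
\[
\Gamma(E)\le1+\sum_{2^j<k}\frac{2^{j/2}}{\sqrt{j+1}}+C\sqrt k\sum_{2^j\ge k}\frac{(2^j/k)^{\vartheta-1/2}\log(e2^j/k)}{\sqrt{j+1}}\le C\sqrt{\frac k{\log k}} .
\]
Now apply~\eqref{eq:oracle} with $k\asymp(n\log n)^{1/3}$.

\paragraph{Part (ii).}
Divide the convex hull of the support of $P$ into $k$ equal bins. Let $E$ be the union of those components of $\{f>0\}$ that contain an edge. It consists of at most $k+1$ intervals, and $P(E)\le M$. Every other component lies in a bin where $f$ has a zero. So $H_\alpha-\delta_\alpha(E)\le C/k$ by~\eqref{eq:bias}.

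By Theorem~\ref{thm:main}(a), (c) and Markov's inequality, with probability at least $3/4$,
\[
0\le H_\alpha-\wh H\le C/k+C\,\mathcal R_n(k+1,M).
\]
Take $k=\big\lceil\big(n\log n/(M\log^2(e/M))\big)^{1/3}\big\rceil$. Since $M\log^2(e/M)\le2$, we have $\log(ek/M)\ge c\log n$, and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We first prove two auxiliary results. The first gives a signed measure with no low frequencies that is essentially a single atom on the negative half-line. We write $\|\mu\|$ for the total variation norm, and we fix $h=2^{-8}$.

\begin{lem}\label{lem:prior}
For every sufficiently large integer $L$ there is a real signed measure $\mu=\delta_{-hL}+\mu_1+\mu_2$ with the following properties:
\begin{itemize}
\item $\F\mu=0$ on $[-1,1]$;
\item $\mu_1$ has finite support in $[hL,2hL]$, and $\|\mu_1\|\le16^L$;
\item $\mu_2$ has a density, and $\int(1+|x|)^4\dd|\mu_2|\le2^{-L}$.
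\end{itemize}
\end{lem}
\begin{proof}
For $|1-z|<1$ we have $z^{-2L}=\sum_{r\ge0}\binom{2L+r-1}{r}(1-z)^r$. Let $\sum_{s<L}c_sz^s$ be the sum of the terms with $r<L$. Then $\sum|c_s|\le\sum_{r<L}2^{2L+r}2^r\le16^L$. Put
\[
\mu_1=-\sum_{s<L}c_s\delta_{h(L+s)},\qquad \mu_0=\delta_{-hL}+\mu_1 .
\]
For complex $u$ with $|u|\le3$, the number $z=e^{\ii hu}$ satisfies $|1-z|\le4h$ and $|z|\le2$. Therefore
\[
|\F\mu_0(u)|=|z|^L\Big|z^{-2L}-\sum_{s<L}c_sz^s\Big|\le2^L\sum_{r\ge L}2^{2L+r}(4h)^r\le2\cdot4^{-L}.
\]
By Cauchy's estimates, the first five derivatives of $\F\mu_0$ are at most $C4^{-L}$ in modulus on $[-2,2]$. Fix a smooth even real function $\chi_0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\mu_2$ by $\F\mu_2=-\chi_0\F\mu_0$. This measure is real, and~\eqref{eq:sob} bounds its weighted norm by $C4^{-L}$, which is at most $2^{-L}$ for large $L$.
\end{proof}

\begin{lem}\label{lem:tv}
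Let $\mathrm{Po}_N(\theta)=e^{-\theta^2}\theta^{2N}/N!$. Let $\mu$ be a finite real signed measure with $\F\mu=0$ on $[-1,1]$. Then, for $\theta_0\in\R$ and $\omega\ge3$,
\[
\sum_{N\ge0}\Big|\int\mathrm{Po}_N(\theta_0+x/\omega)\dd\mu(x)\Big|\le C\|\mu\|e^{-\omega^2/40}.
\]
\end{lem}
\begin{proof}
It suffices to bound $\int f\dd\mu$ for finite sums $f(x)=\sum_N\pm\mathrm{Po}_N(\theta_0+x/\omega)$. For complex $\theta$,
\[
\sum_N|\mathrm{Po}_N(\theta)|=e^{|\theta|^2-\operatorname{Re}\theta^2}=e^{2(\operatorname{Im}\theta)^2}.
\]
So $f_y(x)=f(x+\ii y)$ is bounded by $e^{2y^2/\omega^2}$. Since $f$ is a polynomial times a Gaussian, a contour shift gives $\F f_y(u)=e^{uy}\F f(u)$.

Fix a smooth real function $\chi_1$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For $y\ge1$, define $\kappa_y$ by $\F\kappa_y(u)=\chi_1(u)e^{-uy}$. By~\eqref{eq:sob}, $\|\kappa_y\|_1\le Cye^{-y/2}$.

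The function $f_y*\kappa_y$ has Fourier transform $\chi_1\F f$. Hence $f-2\operatorname{Re}(f_y*\kappa_y)$ is a Schwartz function with spectrum in $[-1,1]$, and its integral against $\mu$ is zero. Therefore
\[
\Big|\int f\dd\mu\Big|\le C\|\mu\|\,y\,e^{-y/2+2y^2/\omega^2}.
\]
Take $y=\omega^2/8$, for which the exponent is $-\omega^2/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The class $\mathcal C_\alpha(k,M)$ grows with $M$. For any fixed $M_0$, the rate $\mathcal R_n(k,M)$ changes by a bounded factor as $M$ ranges over $[M_0,1]$. So we may assume $M\le M_0$ for a small absolute constant $M_0$. Below, $o(1)$ denotes quantities that tend to zero with $M_0$, uniformly in the other parameters.

\emph{The priors.} Put
\[
m=\lceil k/M\rceil,\qquad \gamma=\frac k{2m},\qquad L=\lfloor\log_{16}(1/M)\rfloor,\qquad \omega^2=80\log m .
\]
We may assume $hL\ge1$. Let $\mu$ be as in Lemma~\ref{lem:prior}, with Jordan parts $\mu^\pm$. Then $\gamma\|\mu\|\le1$. Since $\F\mu$ vanishes near zero, $\mu$ annihilates polynomials of degree at most two. Thus
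\[
\pi_\pm=\gamma\mu^\pm+(1-\gamma\|\mu\|/2)\,\delta_{hL}
\]
are probability measures with the same first two moments.

Draw $\xi_1,\dots,\xi_m$ independently, either all from $\pi_+$ or all from $\pi_-$. There are three types of index $s$:
\begin{itemize}
\item \emph{planted}, if $\xi_s$ comes from the atom at $-hL$; this has probability $\gamma$ under $\pi_+$ and $0$ under $\pi_-$;
\item \emph{stray}, if $\xi_s$ comes from $\mu_2$; this has probability at most $\gamma2^{-L}$;
\item \emph{regular} otherwise, in which case $\xi_s\in[hL,2hL]$.
\end{itemize}
In particular $\E\xi_s^4\le C(hL)^4$.

For a small $\eta_0=\eta_0(\alpha_0)\le1/2$, set
\[
\eta=\min\Big\{\eta_0,\ hL\sqrt{\frac{\alpha m}{4n\omega^2}}\Big\},\qquad
\epsilon=\frac\eta{hL},\qquad \theta_0=\frac1{\epsilon\omega},\qquad n'=\alpha m\theta_0^2 .
\]
Then $n'\ge4n$ and $n'\ge m/\omega^2$. Moreover $k\eta/m\ge c\,\mathcal R_n(k,M)$, where $c$ depends only on $\alpha_0$. Define
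\[
B_s=(\theta_0+\xi_s/\omega)^2=\theta_0^2(1+\epsilon\xi_s)^2\quad(1\le s\le m),\qquad B_0=n'-m\,\E B_1 .
\]
The number $B_0$ is the same under both priors. It is nonnegative because $\E(1+\epsilon\xi_1)^2\le1+C\eta_0\le\alpha_0$ for small $\eta_0$.

Let $P$ be uniform on $\{1,\dots,m\}$. Let $Q$ be the distribution on $\{0,\dots,m\}$ proportional to $(B_s)$. With $R=\sum_{s=0}^mB_s/n'$,
\[
H_\alpha=\frac1m\sum_{s=1}^m\Big[1-\frac{(1+\epsilon\xi_s)^2}{R}\Big]_+ .
\]

\emph{Separation.} We have $\E R=1$ and $\operatorname{Var}R\le C\eta^2/m$. So $|R-1|\le\eta/2$ with probability $1-o(1)$. On this event, regular indices contribute nothing to $H_\alpha$. A planted index contributes at least $\eta/m$, and a stray index contributes at most $2(1+|\xi_s|)\eta/m$. If in addition at most $k$ indices are not regular, then $(P,Q)\in\mathcal C_\alpha(k,M)$, because $k/m\le M$.

Under $\pi_-$, the number of stray indices has mean at most $k2^{-L}$. The sum of the bounds on their contributions has mean at most $2^{-L}k\eta/m$. By Markov's inequality, with probability $1-o(1)$ the pair is in the class and $H_\alpha\le k\eta/(40m)$.

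Under $\pi_+$, the number of planted indices is binomial with mean $k/2$. By Cantelli's inequality, it is at most $k/20$ with probability at most
\[
\frac1{1+0.81k/2}<0.712 .
\]
The number of indices that are not regular is binomial with mean at most $0.51k$. By the same inequality, it is at least $k+1$ with probability at most
\[
\frac{0.51k}{0.51k+(0.49k+1)^2}\le\frac{0.51}{0.51+1.96}<0.207 .
\]
So with probability at least $0.08-o(1)$, the pair is in the class and $H_\alpha\ge k\eta/(20m)$.

\emph{Indistinguishability.} Consider independent counts with laws $\mathrm{Poi}(B_s)$, $0\le s\le m$. After averaging over either prior, the counts are still independent, and count $0$ has the same law under both. By Lemma~\ref{lem:tv}, the two laws of the count vector are at total variation distance at most
\[
Cm\gamma\|\mu\|e^{-\omega^2/40}\le C/m .
\]
The total count is Poisson with mean $Rn'$. By Chebyshev's inequality, it is at least $n$ with probability $1-o(1)$. Listing the counted points in random order and keeping the first $n$ then gives $n$ independent samples from $Q$. The distribution $P$ is the same throughout. Hence the two laws of the data are at total variation distance $o(1)$.

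\emph{Conclusion.} Suppose that $|\widetilde H-H_\alpha|<k\eta/(80m)$ with probability at least $19/20$ for every pair in the class. Consider the event $\{\widetilde H>3k\eta/(80m)\}$. It has probability at least $0.95\cdot0.08-o(1)=0.076-o(1)$ under $\pi_+$, and at most $0.05+o(1)$ under $\pi_-$. For small $M_0$ this contradicts indistinguishability. Since $k\eta/m\ge c\,\mathcal R_n(k,M)$, the theorem follows.
\end{proof}

\end{document}
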